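# How efficient can ranked set sampling be for the mean past lifetime?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ranked set sampling (RSS) estimator of the mean past lifetime (MPL) is known to be asymptotically at least as efficient as its counterpart in simple random sampling (SRS). This article asks how large the gain can be. For every set size $k$ and every value $p=F(t)$, we determine the largest asymptotic relative efficiency under perfect ranking to within an additive constant of one. For large $k$ it is asymptotic to $c\,(kp)^{3/4}(1-p)^{-1/4}$ with $c\approx0.695$, in contrast with the linear growth possible for the mean. The constant comes from the sharp Nash inequality in the plane. The usual models of imperfect ranking cannot exceed this rate or constant, and the semiparametric information bound raises the constant by only $6.2\%$. A suitably wrong ranking, however, achieves linear growth. The results are illustrated on a design for studying the delay in HIV diagnosis.

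## 1 Introduction

Let $X\ge0$ have a continuous distribution function $F$, and fix $t$ with $p=F(t)\in(0,1)$. Put $q=1-p$. The mean past lifetime (MPL) at $t$ is
$$K(t)=\mathbb E(t-X\mid X\le t).$$
Asadi and Berred (2012) and Parvardeh (2015) studied its empirical estimator $K_{SRS}(t)$ under simple random sampling (SRS).

In ranked set sampling (RSS), due to McIntyre (1952), each measured unit is selected by its rank from a separate set of $k\ge2$ units. A balanced sample of size $n=mk$ contains $m$ independent measurements $X_{[r]1},\dots,X_{[r]m}$ of each rank $r$. Zamanzade et al. (2021) introduced the estimator $K_{RSS}(t)$, the average of $t-X_{[r]i}$ over the measurements not exceeding $t$. They derived its limiting distribution as $m\to\infty$ and proved that its asymptotic relative efficiency with respect to $K_{SRS}(t)$ satisfies $ARE(t)\ge1$. We ask how large $ARE(t)$ can be.

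For the population mean, Takahasi and Wakimoto (1968) showed that the largest efficiency is $(k+1)/2$. Under perfect ranking, the same upper bound holds for the mean of any square integrable function of $X$, as the eigenvalues of the Bernstein–Durrmeyer operator show (Derriennic, 1981). It therefore applies to $K_{RSS}(t)$, and we know of no better distribution-free bound. For estimating $F(t)$, the variances were found by Stokes and Sager (1988), Huang (1997) and Dümbgen and Zamanzade (2020), and they correspond to a gain of order $\sqrt k$.

The MPL lies between these two cases. Its influence function has a monotone part, which behaves like a mean, and a jump at $t$, which behaves like a proportion. The height of the jump is tied to the integral of the monotone part. We show that, as $kpq\to\infty$,
$$\sup_{F:\,F(t)=p}ARE(t)\sim\frac{2\pi^{1/4}}{j}\,\frac{(kp)^{3/4}}{q^{1/4}},\tag{1}$$
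where $j=3.8317\ldots$ is the first positive zero of the Bessel function $J_1$. One step of the proof, Lemma 1, adapts the argument of Carlen and Loss (1993) for the sharp constant in Nash's inequality.

In Section 2, we locate the supremum to within one for all $k$ and $p$. In Section 3, we treat all regular estimators, prove (1), and consider imperfect ranking. Section 4 gives a numerical illustration and Section 5 concludes.

## 2 The proposed bound

Ranking is perfect until Section 3.3. Write $\kappa=k-1$, let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$, and let $\chi$ be the indicator of $[0,p]$. With $Q$ the quantile function of $F$, put
$$\psi(u)=\{t-Q(u)-K(t)\}\chi(u).$$
This function belongs to the closed convex cone $\mathcal C\subset L^2(0,1)$ of functions that are nonincreasing on $(0,p)$, vanish on $(p,1)$, and have integral zero.

Let $R$ be uniform on $\{1,\dots,k\}$. Given $R=r$, let $U$ have the $\mathrm{Beta}(r,k+1-r)$ law, with density $f_r$, distribution function $B_r$ and survival function $\bar B_r$. Then $U$ is uniform, and $R-1$ given $U=u$ is $\mathrm{Bin}(\kappa,u)$. Define
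$$W(g)=\mathbb E\,\mathbb V\{g(U)\mid R\}=\min_{b\in\mathbb R^k}\mathbb E\{g(U)-b_R\}^2,\qquad D(g)=\int_0^1u(1-u)g'(u)^2\,du .$$
The asymptotic variances of $K_{SRS}(t)$ and $K_{RSS}(t)$ in Zamanzade et al. (2021) equal $\|\psi\|^2/p^2$ and $W(\psi)/p^2$. Hence
$$ARE(t)=\|\psi\|^2/W(\psi).\tag{2}$$
Let $\mathcal E_k(p)$ be the supremum of (2) over continuous $F$ with $F(t)=p$. We also put
$$w=W(\chi)=\frac1k\sum_{r=1}^kB_r(p)\bar B_r(p)\le pq .$$

For $0<a\le1$, let $\bar g_a$ be the average of $g$ on $(0,a)$, and let $\mu(a)$ be the largest constant such that
$$\mu(a)\int_0^a(g-\bar g_a)^2\,du\le\int_0^au(1-u)g'^2\,du\tag{3}$$
for all absolutely continuous $g$. This is the first positive Neumann eigenvalue of Legendre's equation on $(0,a)$. In particular $\mu(1)=2$. For $a<1$ we have $\mu(a)=\nu(\nu+1)$, where $\nu$ is the least positive root of $P_\nu'(1-2a)=0$.

The eigenfunction $e(u)=P_\nu(1-2u)$ starts at $1$, has mean zero on $(0,a)$ and changes sign once there. Since $u(1-u)e'(u)=-\mu(a)\int_0^ue$, it is decreasing on $[0,a]$.

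By rescaling, $a\mu(a)$ is the infimum of $\int_0^1s(1-as)g'(s)^2ds$ over polynomials with mean zero and norm one. This infimum is concave, nonincreasing and continuous in $a\in[0,1]$. At $a=0$ the eigenfunction is $J_0(j\sqrt s)$ and the value is $j^2/4$. Therefore
$$(1-a)j^2/4+2a\le a\mu(a)\le j^2/4.\tag{4}$$

It follows that for each $\rho>0$ there is a unique $a\in(0,p)$ with $\kappa/\mu(a)=\rho(p/a-1)$. We denote the common value by
$$\Lambda(\rho)=\frac{\kappa}{\mu(a)}=\rho\Big(\frac pa-1\Big).\tag{5}$$
Substituting $1/a=(\Lambda+\rho)/(p\rho)$ in (4) gives
$$\frac{j^2}{4p\rho}\Lambda^2+\Big(2+\frac{j^2q}{4p}\Big)\Lambda\ \le\ \kappa\ \le\ \frac{j^2}{4p\rho}\Lambda(\Lambda+\rho),\tag{6}$$
and in particular
$$\frac2j\sqrt{\kappa p\rho}-\frac\rho2\le\Lambda(\rho)\le\frac2j\sqrt{\kappa p\rho}.\tag{7}$$

The first lemma weighs the monotone part of $\psi$ against its jump.

**Lemma 1.** *Let $g$ be Lipschitz and nonincreasing on $[0,1]$, with $g=0$ on $[p,1]$. Put $J=p^{-1}\int_0^1g$. Then, for every $\rho>0$,*
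$$\|g-J\chi\|^2\le\Lambda(\rho)\Big\{\frac{D(g)}\kappa+\frac p\rho J^2\Big\}.$$
*Equality holds for $g_a(u)=\{e(u)-e(a)\}\mathbb I(u\le a)$, with $a$ as in (5).*

*Proof.* Any nonnegative nonincreasing $g$ satisfies $g\le\bar g_a\le a^{-1}\int_0^1g$ on $(a,1)$. Thus
$$\|g\|^2\le\int_0^a(g-\bar g_a)^2+\bar g_a\int_0^1g\le\int_0^a(g-\bar g_a)^2+\frac1a\Big(\int_0^1g\Big)^2.\tag{8}$$
Together with (3), this gives
$$\|g-J\chi\|^2=\|g\|^2-pJ^2\le\frac{D(g)}{\mu(a)}+pJ^2\Big(\frac pa-1\Big),$$
which is the claim by (5). For $g_a$, every inequality used is an equality. ∎

The second lemma will show that the jump contributes at least $wJ^2$ to the variance.

**Lemma 2.** *Let $b\in\mathbb R^k$, $0\le x<p$ and $d=\mathbb E(b_R\mid x<U\le p)$. Then*
$$\mathbb E[(b_R-d)^2;\,x<U\le p]+\mathbb E[b_R^2;\,U>p]\ \ge\ \frac{d^2}{1/w-1/p}.$$

*Proof.* Call the left side $T$. Put $\eta_r=\bar B_r(p)/\bar B_r(x)$ and
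$$\phi(u)=\frac1k\sum_rf_r(u)\eta_r,\qquad H(x)=\frac1k\sum_r\{\bar B_r(x)-\bar B_r(p)\}\eta_r=\int_x^p\phi(u)\,du .$$
Note that $0<H(x)<p-x$ and $H(0)=w$. For every real $\tau$, minimizing over each $b_r$ separately gives
$$T+(p-x)(\tau-d)^2=\mathbb E[(b_R-\tau)^2;\,x<U\le p]+\mathbb E[b_R^2;\,U>p]\ge\tau^2H(x).$$
Optimizing $\tau$ yields $T\ge d^2/\{1/H(x)-1/(p-x)\}$. It therefore suffices to show that $1/H(x)-1/(p-x)$ is nonincreasing, that is,
$$-H'(x)=\frac1k\sum_rf_r(x)\eta_r^2\le\Big\{\frac{H(x)}{p-x}\Big\}^2,\qquad 0<x<p.\tag{9}$$

Consider the hazard rate $\lambda_r=f_r/\bar B_r$ for real $r\in[1,k]$. The logit $Y$ of a $\mathrm{Beta}(r,k+1-r)$ variable has a log-concave density, proportional to $e^{ry}(1+e^y)^{-k-1}$. With $y=\log\{u/(1-u)\}$,
$$\frac1{u(1-u)\lambda_r(u)}=\int_0^\infty e^{rz}\Big(\frac{1+e^y}{1+e^{y+z}}\Big)^{k+1}dz .$$
Let $Z$ have the law of $Y-y$ given $Y>y$. Differentiation gives
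$$\partial_r\log\lambda_r(u)=-\mathbb EZ,\qquad\partial_r^2\lambda_r(u)=\lambda_r(u)\{(\mathbb EZ)^2-\mathbb VZ\}.$$
Log-concavity implies an increasing failure rate, so $\mathbb VZ\le(\mathbb EZ)^2$ and $\mathbb EZ$ is nonincreasing in $y$ (Barlow and Proschan, 1975). Hence $\lambda_r(u)$ is decreasing and convex in $r$, and $\lambda_r(p)/\lambda_r(x)$ is nondecreasing in $r$. The last fact is a relative ageing property of order statistics; see Misra and Francis (2015). Consequently $\eta_r=\exp(-\int_x^p\lambda_r)$ is increasing and log-concave in $r$.

Now $-H'(x)/\phi(x)$ is the average of $\eta_r$ with weights proportional to $\lambda_r(x)\bar B_r(p)$. Likewise, $\phi(p)$ is its average with weights proportional to $\lambda_r(p)\bar B_r(p)$. The ratio of the second weights to the first is nondecreasing, so
$$-H'(x)\le\phi(x)\phi(p).$$
Finally, a Bernstein polynomial whose coefficients form a positive log-concave sequence is log-concave on $[0,1]$ (Goodman, 1989). This applies to $\phi$, and Jensen's inequality gives $H(x)/(p-x)\ge\sqrt{\phi(x)\phi(p)}$. This proves (9). ∎

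We can now state the main result.

**Theorem 1.** *For every $k\ge2$ and $0<p<1$,*
$$\Lambda(p/w)\le\mathcal E_k(p)\le1+\Lambda(p/w).$$

*Proof.* Write $\Lambda=\Lambda(p/w)$. We begin with the upper bound. Fix $b\in\mathbb R^k$ and consider the polynomial $h(u)=\mathbb E(b_R\mid U=u)$. Since $u(1-u)h'(u)=\mathrm{Cov}(b_R,R\mid U=u)$, the Cauchy–Schwarz inequality gives
$$\mathbb V(b_R\mid U=u)\ge u(1-u)h'(u)^2/\kappa.\tag{10}$$
Moreover, for every $g\in L^2(0,1)$,
$$\mathbb E\{g(U)-b_R\}^2=\|g-h\|^2+\mathbb E\,\mathbb V(b_R\mid U).\tag{11}$$

Let $\hat h$ be the least squares nonincreasing fit to $h$ on $[0,p]$. It is the derivative of the least concave majorant of $u\mapsto\int_0^uh$ (Robertson et al., 1988). Because $h$ is a polynomial, $\hat h$ is continuous and $[0,p]$ splits into finitely many intervals of two kinds. On the first kind $\hat h=h$. On the second, $\hat h$ is constant and equals the average of $h$ over the interval.

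Put $c=p^{-1}\int_0^ph$ and $d=\hat h(p)$. The projection of $h$ onto $\mathcal C$ is
$$\psi_h=(\hat h-c)\chi=g-J\chi,\qquad g=(\hat h-d)\chi,\quad J=c-d,\tag{12}$$
and $g,J$ are as in Lemma 1.

Let $x$ be the left end of the last interval if that interval is of the second kind, and let $x=p$ otherwise. Then $\int_0^x(h-\hat h)=0$. Also $g'=0$ on $(x,1)$, and $g'\in\{0,h'\}$ almost everywhere. By (10),
$$\mathbb E[\{b_R-\psi_h(U)\}^2;\,U\le x]\ge\int_0^x(h-\hat h+c)^2+\frac{D(g)}\kappa\ge xc^2+\frac{D(g)}\kappa .$$
If $x<p$, then $\psi_h=d-c$ on $(x,p]$ and $d=\mathbb E(b_R\mid x<U\le p)$. Lemma 2 therefore gives
$$\mathbb E[\{b_R-\psi_h(U)\}^2;\,U>x]\ge(p-x)c^2+\frac{d^2}{1/w-1/p}.$$
If $x=p$, then $d=h(p)$, and the same inequality follows by letting $x\uparrow p$ in Lemma 2.

By Cauchy–Schwarz, $pc^2+d^2/(1/w-1/p)\ge w(c-d)^2$. Adding the last two displays and using Lemma 1, we obtain
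$$\mathbb E\{b_R-\psi_h(U)\}^2\ge D(g)/\kappa+wJ^2\ge\|\psi_h\|^2/\Lambda .$$
For any $\psi\in\mathcal C$, the projection inequality is $\|\psi-h\|^2\ge\|\psi-\psi_h\|^2+\|\psi_h-h\|^2$. With (11), this yields
$$\mathbb E\{\psi(U)-b_R\}^2\ge\|\psi-\psi_h\|^2+\frac{\|\psi_h\|^2}\Lambda\ge\frac{\|\psi\|^2}{1+\Lambda}.\tag{13}$$
Minimizing over $b$ proves the upper bound.

For the lower bound, recall the Poincaré inequality for the $\mathrm{Beta}(\alpha,\beta)$ law, which follows from the Jacobi expansion: $\mathbb Vg(U)\le(\alpha+\beta)^{-1}\mathbb E[U(1-U)g'(U)^2]$. Averaging it over the ranks gives
$$W(g)\le D(g)/(k+1).\tag{14}$$
Take $\psi=g_a-J\chi$ from Lemma 1. The functions $g_a$ and $\chi$ are both nonincreasing, so their covariance is nonnegative within each rank. Hence
$$W(\psi)\le W(g_a)+wJ^2\le D(g_a)/\kappa+wJ^2=\|\psi\|^2/\Lambda .$$

It remains to approximate $\psi$ using continuous distributions. Let $Q(u)=t-\delta\{g_a(u)+\varepsilon(p-u)\}$ for $u\le p$ and $Q(u)=t+u-p$ for $u>p$. For a small fixed $\delta>0$ and all $\varepsilon\in(0,1)$, this is the quantile function of a continuous lifetime distribution with $F(t)=p$. As $\varepsilon\downarrow0$, the associated element of $\mathcal C$ tends to $\delta\psi$ in $L^2$. Since $W$ is continuous on $L^2$, the proof is complete. ∎

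By (6), the upper bound is strictly smaller than $(k+1)/2$ and tends to $1$ as $p\to0$. As $p\to1$, we have $p/w\to\infty$ and hence $a\to1$ in (5), so the bound tends to $(k+1)/2$. The Takahasi–Wakimoto bound is thus the endpoint case of Theorem 1.

## 3 Comparisons

### 3.1 Comparison with other estimators

The estimator $K_{RSS}(t)$ ignores the rank labels, so a different estimator might do much better. To examine this, we compute the information bound for balanced RSS with perfect ranking.

Consider the submodels $dF_\theta=\{1+\theta s(F)\}dF$, where $s$ is bounded with integral zero, and put $S(u)=\int_0^us$. The derivative of $K(t)$ at $\theta=0$ is $\langle\psi,s\rangle/p$. The score of a measurement of rank $r$ at $Q(u)$ is
$$s(u)+S(u)\,\frac{r-1-\kappa u}{u(1-u)}.$$
The information per measurement is therefore
$$I(s)=\|s\|^2+\kappa\int_0^1\frac{S(u)^2}{u(1-u)}\,du,$$
as in Stokes (1995) and Chen (2000). By the convolution theorem (van der Vaart, 1998, Theorem 25.20), every regular estimator has asymptotic variance at least $V(\psi)/p^2$, where $V(g)=\sup_s\langle g,s\rangle^2/I(s)$.

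Let subscripts denote coefficients in the orthonormal Legendre basis of $L^2(0,1)$. Then $D(h)=\sum_ii(i+1)h_i^2$ and $I(s)=\sum_{i\ge1}[1+\kappa/\{i(i+1)\}]s_i^2$. Hence
$$V(g)=\sum_{i\ge1}\frac{i(i+1)}{i(i+1)+\kappa}\,g_i^2=\min_h\Big\{\|g-h\|^2+\frac{D(h)}\kappa\Big\},\tag{15}$$
and the infimum over polynomials $h$ has the same value.

Put $v=V(\chi)$, and let $\mathcal E_k^*(p)$ be the supremum of $\|\psi\|^2/V(\psi)$ over continuous $F$ with $F(t)=p$. No regular estimator has efficiency above $\mathcal E_k^*(p)$ relative to $K_{SRS}(t)$.

**Theorem 2.** *For every $k\ge2$ and $0<p<1$,*
$$\Lambda(p/v)\le\mathcal E_k^*(p)\le1+\Lambda(p/v).$$

*Proof.* Write $\Lambda=\Lambda(p/v)$. For a polynomial $h$, define $\psi_h=g-J\chi$ by (12). Since $g'\in\{0,h'\}$ almost everywhere, $D(h)=D(g)+D(g-h)$. Thus, by (15) and Lemma 1,
$$\|\psi_h-h\|^2+\frac{D(h)}\kappa=\frac{D(g)}\kappa+\|J\chi-(g-h)\|^2+\frac{D(g-h)}\kappa\ge\frac{D(g)}\kappa+vJ^2\ge\frac{\|\psi_h\|^2}\Lambda .$$
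As in (13), it follows that $\|\psi-h\|^2+D(h)/\kappa\ge\|\psi\|^2/(1+\Lambda)$ for all $\psi\in\mathcal C$. This gives the upper bound.

For the lower bound, take $\psi=g_a-J\chi$ from Lemma 1 with $\rho=p/v$. Let $h_0$ be the minimizer in (15) for $\chi$. Truncation shows that $0\le h_0\le1$. Writing $D(\cdot,\cdot)$ for the bilinear form of $D$, the normal equation gives
$$D(g_a,h_0)/\kappa=\langle g_a,\chi-h_0\rangle\ge0 .$$
The choice $h=g_a-Jh_0$ in (15) then yields $V(\psi)\le D(g_a)/\kappa+vJ^2=\|\psi\|^2/\Lambda$. Approximation by continuous distributions is done as in Theorem 1. ∎

### 3.2 Large set size comparisons

**Theorem 3.** *As $kpq\to\infty$, uniformly in $p$,*
$$\mathcal E_k(p)=\frac{2\pi^{1/4}}j\,\frac{(kp)^{3/4}}{q^{1/4}}\big\{1+O((kpq)^{-1/4})\big\},$$
$$\mathcal E_k^*(p)=\frac{2\sqrt2}j\,\frac{(kp)^{3/4}}{q^{1/4}}\big\{1+O((kpq)^{-1/4})\big\}.$$

*Proof.* Let $N,N'$ be independent $\mathrm{Bin}(k,p)$ variables. Then
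$$kw=\sum_r\mathbb P(N'<r\le N)=\mathbb E(N-N')_+ .$$
For a sum of independent centered variables $\xi_i$, the Wasserstein distance to the normal law with the same mean and variance is at most $\sum\mathbb E|\xi_i|^3/\sum\mathbb E\xi_i^2$ (Goldstein, 2010). Here $\xi_i\in\{-1,0,1\}$, so
$$\big|kw-\sqrt{kpq/\pi}\big|\le1.\tag{16}$$

To estimate $v$, put $\alpha=\sqrt{\kappa p/q}$ and $\beta=\sqrt{\kappa q/p}$. In (15), take $h=1-\frac12(u/p)^\alpha$ on $[0,p]$ and $h=\frac12\{(1-u)/q\}^\beta$ on $[p,1]$. The contribution of $[0,p]$ is
$$\frac p{4(2\alpha+1)}+\frac{\alpha(2\alpha q+1)}{8\kappa(2\alpha+1)}\le\frac14\sqrt{\frac{pq}\kappa}+\frac1{16\kappa},$$
and the same bound holds on $[p,1]$.

Next take $S=(u/p)^{1+\alpha}$ on $[0,p]$ and $S=\{(1-u)/q\}^{1+\beta}$ on $[p,1]$, so that $\langle\chi,S'\rangle=1$. The contribution of $[0,p]$ to $I(S')$ is at most
$$\frac{(1+\alpha)^2}{(1+2\alpha)p}+\frac\kappa{2(1+\alpha)q}\le\frac1p+\sqrt{\frac\kappa{pq}},$$
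and symmetrically on $[p,1]$. Therefore
$$\Big(\frac1{pq}+2\sqrt{\frac\kappa{pq}}\Big)^{-1}\le v\le\frac12\sqrt{\frac{pq}\kappa}+\frac1{8\kappa}.\tag{17}$$

By (16) and (17), $p/w$ and $p/v$ equal $\sqrt{\pi kp/q}$ and $2\sqrt{kp/q}$, up to relative errors $O((kpq)^{-1/2})$. For either value of $\rho$, we have $1+\rho=O((kpq)^{-1/4})\sqrt{\kappa p\rho}$. The result follows from (7) and Theorems 1 and 2. ∎

The two constants are approximately $0.695$ and $0.738$, and their ratio is $(4/\pi)^{1/4}\approx1.062$.

The nearly extremal populations of Theorem 1 change with $k$. For fixed $p$, a fraction $a\asymp k^{-1/4}$ of the units fail early, and the remaining fraction $p-a$ of failures occur just before $t$. For a fixed population the gain grows more slowly.

**Theorem 4.** *Fix $F$ such that $Q$ is continuous on $(0,p]$ and $Q(p)=t$. Let $\sigma^2(t)=\mathbb V(t-X\mid X\le t)$. Then, as $k\to\infty$,*
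$$ARE(t)\sim\frac{\sigma^2(t)}{K^2(t)}\sqrt{\frac{\pi kp}q}.$$

*Proof.* Write $\psi=g-K(t)\chi$ with $g=(t-Q)\chi$. There is a finite nonatomic measure $\gamma$ with $g(u)=\gamma([u,p])$ for $0<u\le p$. Hence $W(g)=\iint w(x,y)\,d\gamma(x)\,d\gamma(y)$, where $w(x,y)$ is symmetric and, for $x\le y$,
$$w(x,y)=\frac1k\sum_rB_r(x)\bar B_r(y)=\frac1k\mathbb E(N_x-N'_y)_+ .$$
Here $N_x\sim\mathrm{Bin}(k,x)$ and $N'_y\sim\mathrm{Bin}(k,y)$ are independent. The quantity $\sqrt k\,w(x,y)$ is at most one, and it tends to zero for $x<y$ by Hoeffding's inequality. Dominated convergence gives $W(g)=o(k^{-1/2})$. Since $\sqrt W$ is a seminorm, $W(\psi)\sim K^2(t)w$. Now use (16) and $\|\psi\|^2=p\sigma^2(t)$. ∎

### 3.3 Imperfect ranking

A ranking procedure assigns a permutation to each set of $k$ independent units, possibly using auxiliary information. Let $F_{[r]}$ be the distribution function of the unit $X_{[r]}$ assigned rank $r$, and put $U_{[r]}=F(X_{[r]})$. Then (2) holds with $W$ replaced by
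$$\widetilde W(g)=\frac1k\sum_r\mathbb Vg(U_{[r]})=\|g\|^2-\frac1k\sum_r\{\mathbb Eg(U_{[r]})\}^2 .$$
We consider two classes of models.

- *Matrix models* (Bohn and Wolfe, 1994). Here $F_{[r]}=\sum_sP_{rs}B_s(F)$ for a doubly stochastic matrix $P$. Both imperfect ranking models of Zamanzade et al. (2021) have this form.
- *Ordered models.* Here the $X_{[r]}$ increase in the reversed hazard rate order, that is, $F_{[r]}(x)F_{[r+1]}(y)\ge F_{[r]}(y)F_{[r+1]}(x)$ for $x\le y$. This includes ranking by a concomitant variable whose joint density with $X$ is totally positive of order two, as in the normal error model of Dell and Clutter (1972).

**Theorem 5.** *Let $\rho=p/w$ and $\Lambda=\Lambda(\rho)$.*

1. *In every matrix model, $ARE(t)\le1+\Lambda$.*
2. *In every ordered model, $ARE(t)\le\Lambda+2\rho$.*
3. *For $F$ uniform on $(0,1)$, there is a ranking procedure with $ARE(t)\ge(k+1)p^3/2$.*

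*In particular, (1) remains valid when the supremum is also taken over all matrix and ordered models.*

*Proof.* Part 1 follows from Theorem 1, because Jensen's inequality gives $\widetilde W\ge W$ in a matrix model.

For part 2, first let $g$ be monotone. The sum of any $i$ of the numbers $\mathbb Eg(U_{[r]})$ is at most the expected sum of the $i$ largest values of $g$ in the set. These numbers are thus majorized by their counterparts under perfect ranking, and so $\widetilde W(g)\ge W(g)$.

Write $\psi=\psi_+-\psi_-$. The two parts are nonnegative with disjoint supports, so their covariance within each rank is nonpositive. As $\psi_+$ is nonincreasing on $(0,1)$,
$$\widetilde W(\psi)\ge W(\psi_+)+\widetilde W(\psi_-).\tag{18}$$

Put $p_r=F_{[r]}(t)$ and, when $p_r>0$, put $c_r=\mathbb E\{\psi_-^2(U_{[r]})\mid U_{[r]}\le p\}$. Since $\psi_-$ is nondecreasing on $(0,p)$, the ordering assumption makes both $c_r$ and $1-p_r$ nondecreasing in $r$. Cauchy–Schwarz gives $\mathbb V\psi_-(U_{[r]})\ge p_rc_r(1-p_r)$. By Chebyshev's sum inequality with weights $p_r/(kp)$,
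$$\widetilde W(\psi_-)\ge\|\psi_-\|^2\,\widetilde W(\chi)/p\ge\|\psi_-\|^2/\rho.\tag{19}$$

Now let $g=\psi_+$. By (10) and (11), some polynomial $h$ satisfies $W(g)\ge\|g-h\|^2+D(h)/\kappa$. With $a$ as in (5), inequality (3) and Cauchy–Schwarz give
$$\int_0^a(g-\bar g_a)^2\le\Big\{\|g-h\|+\sqrt{D(h)/\mu(a)}\Big\}^2\le(1+\Lambda)W(g).$$
Also $(\int\psi_+)^2=(\int\psi_-)^2\le p\|\psi_-\|^2$. Hence (8) and (19) yield
$$\|\psi\|^2\le(1+\Lambda)W(\psi_+)+\Big(1+\frac pa\Big)\|\psi_-\|^2\le(1+\Lambda)W(\psi_+)+(\Lambda+2\rho)\widetilde W(\psi_-).$$
Since $\rho\ge1$, part 2 follows from (18).

For part 3, we have $\psi(u)=(p/2-u)\chi(u)$ and $\|\psi\|^2=p^3/12$. Rank the units by decreasing values of $\psi$, breaking ties at random. Then $\widetilde W(\psi)=W(\psi^*)$, where $\psi^*$ is the decreasing rearrangement of $\psi$. This function is 1-Lipschitz, so (14) gives $W(\psi^*)\le1/\{6(k+1)\}$.

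The final assertion follows from the estimates in the proof of Theorem 3, since perfect ranking belongs to both classes. ∎

The procedure in part 3 places the units that survive past $t$ between the early and the late failures. This wrong ordering removes the jump, and it outperforms perfect ranking by an unbounded factor as $k\to\infty$. Some restriction on the ranking is therefore necessary for (1).

## 4 The attainable gain in a study of HIV diagnosis

Zamanzade et al. (2021) illustrated their estimator on the delay between HIV infection and diagnosis, using $k=5$, $n=30$ and a matrix model. Theorem 5 shows what such a design can achieve before any data are collected.

Table 1 reports upper bounds for $1+\Lambda(p/w)$, obtained by solving the first inequality in (6) and rounding upward. They hold for every continuous distribution of the infection time and every matrix model.

**Table 1.** Upper bounds for $ARE(t)$.

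| $k$ | $p=0.10$ | $p=0.25$ | $p=0.50$ | $p=0.75$ | $p=0.90$ | $(k+1)/2$ |
|---|---|---|---|---|---|---|
| 3 | 1.06 | 1.15 | 1.32 | 1.55 | 1.76 | 2 |
| 5 | 1.11 | 1.28 | 1.60 | 2.03 | 2.42 | 3 |

In terms of asymptotic variance, the 30 ranked measurements are worth at most 48 unranked ones when $t$ is the median infection time. At the lower quartile they are worth fewer than 39. The classical bound allows 90 in both cases.

## 5 Conclusion

We determined, to within one, the largest asymptotic efficiency of balanced RSS with perfect ranking for the MPL, both for the empirical estimator and for the information bound. Each grows like $k^{3/4}$ with an explicit constant, while a fixed population with a continuous quantile function gives a gain of order $\sqrt k$ for the empirical estimator. Matrix and ordered ranking models cannot improve the leading term for that estimator.

The reflection $u\mapsto1-u$ turns the influence function of the mean residual life into an element of $\mathcal C$. For lifetimes with finite variance, Theorems 1–3 therefore also hold for the mean residual life, whose RSS estimation was studied by Zamanzade et al. (2019), with $p=1-F(t)$. The exact position of $\mathcal E_k(p)$ within the unit interval given by Theorem 1 remains open, as does the corresponding problem for unbalanced designs.
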